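# A Short Proof of the Coverage Bounds for Conformalized Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformalized robust principal component analysis (CP-RPCA) attaches confidence intervals to the missing entries of a corrupted low-rank matrix. Yuan, Wang, Kong and Peng bound its average coverage from both sides, in terms of the error in the calibration weights and the total weight of the undetected outliers. We give a short, self-contained proof. We hold the undetected outliers fixed and exchange the test entry only with clean calibration entries. Each bound then follows by inspecting one extreme element of a finite set. We state explicitly the random contamination model on which the original proof relies, and show that the theorem fails without such a model. The error of one-shot weighting, which the original theorem assumes to be negligible, is bounded in finite samples.

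## 1. Introduction

Robust principal component analysis (RPCA) recovers a low-rank matrix from incomplete observations, some of which are grossly wrong (Candès et al., 2011). To measure the uncertainty of this recovery, Yuan et al. (2026) combine RPCA with conformal prediction (Vovk et al., 2005). Their procedure, CP-RPCA, fits the matrix on part of the observed entries, trims suspected outliers from the rest, and calibrates intervals on what remains. Their main result, Theorem 1, is

$$
1-\alpha-\mathbb E[\Delta]-\mathbb E[\xi]\;\le\;\mathbb E[\mathrm{AvgCov}]\;\le\;1-\alpha+2\omega_{\max}+\mathbb E[\Delta]+\mathbb E[\xi]. \tag{1}
$$

Here $\Delta$ measures the error in the estimated weights, $\xi$ is the weight of the outliers that survive trimming, and $\omega_{\max}$ is the largest true weight. The theorem assumes that the error caused by using one threshold for all missing entries, called one-shot weighting, can be neglected.

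### 1.1. Related work

Two lines of research bear on (1). The first concerns *weighted calibration*. Tibshirani et al. (2019) introduced weighted conformal prediction, and Lei and Candès (2021) bounded the loss due to estimated weights. Gui et al. (2023) adapted these ideas to matrix completion. The odds weights, the one-shot threshold, the quantity $\Delta$ and the lower bound without outliers are theirs, and our Lemma 1 is a version of their Lemma 3.1. Liang et al. (2024) give lower and upper bounds for groups of missing entries. The counting step in our Lemma 2 is the weighted rank inequality of Harrison (2012), which Barber et al. (2023) also use.

The second line concerns *contaminated calibration data*. For independent data with contamination rate $\epsilon$, Barber et al. (2023, Appendix C) bound the miscoverage by $\alpha/(1-\epsilon)$, and Clarkson et al. (2024) obtain two-sided additive bounds. Bashari et al. (2025) treat the division into inliers and outliers as fixed, and our conditioning is a weighted, finite-population form of that viewpoint. They and Wang (2026) also explain how trimming clean points can destroy coverage.

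The only earlier proof of (1) that we know is the original one. It computes the joint law of the index sets, invokes weighted conformal validity for an oracle quantile, and proves an oracle upper bound with order statistics. It then compares the actual threshold with oracle quantiles at the levels $\alpha\pm(\Delta+\xi)$ through two total variation estimates. This last step is delicate, because $\xi$, and hence the level, depends on which entry is the test point.

### 1.2. Our contributions

- We derive both bounds from one conditional law and one deterministic lemma. The proof uses no oracle quantile, no random level and no external result on conformal prediction.
- Our bounds hold for arbitrary estimators and display the one-shot error explicitly. We remove this error from the lower bound when trimming is homogeneous, as in the original proof, and from the upper bound when the estimated odds are moderately accurate.
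- We make the hypotheses precise. The printed theorem names no model for contamination and trimming, although its proof uses one. Counterexamples show that (1) is false if this model is simply omitted.

Section 2 describes the procedure, and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 discusses the scope of the argument. The proofs are in Appendix A.

**Notation.** A single letter such as $e$ or $u$ denotes an index in $[d_1]\times[d_2]$. For an array $f$ and an index set $S$, write $f(S)=\sum_{e\in S}f_e$. We put $x_+=\max\{x,0\}$, and a maximum over the empty set is $0$.

## 2. Conformalized RPCA

### 2.1. Problem setup

Let $Y=X+S^*$, where $X\in\mathbb R^{d_1\times d_2}$ is fixed and $S^*$ is the corruption. Entry $e$ is observed with probability $p_e>0$, independently of the other entries. Let $M=\Omega_{\rm obs}^c$ be the set of missing entries. The average coverage of intervals $\widehat C(e)$ is

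$$
\mathrm{AvgCov}=\frac1{|M|}\sum_{e\in M}\mathbf 1\{X_e\in\widehat C(e)\}.
$$

Given all the data, draw a test entry $t$ uniformly from $M$, so that $\mathbb E[\mathrm{AvgCov}]=\mathbb P\{X_t\in\widehat C(t)\}$. All coverage statements are conditional on $M\ne\varnothing$; Remark 2 treats the remaining event.

### 2.2. Two-stage RPCA via split conformal prediction

Fix $\alpha,q\in(0,1)$. Each observed entry independently joins the training set $\Omega_{\rm tr}$ with probability $q$, and otherwise joins the calibration set. The *training sample* consists of $\Omega_{\rm tr}$, the values observed there, and any auxiliary randomness used in fitting.

In the first stage, the training sample yields estimates $\widehat X_e$, $\widehat\sigma_e>0$ and $\widehat p_e\in(0,1]$. So that the weights below are defined, we take $\widehat p_e<1$ whenever $p_e<1$. Put

$$
h_e=\frac{1-p_e}{p_e},\qquad \widehat h_e=\frac{1-\widehat p_e}{\widehat p_e},\qquad
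R_e=\frac{|X_e-\widehat X_e|}{\widehat\sigma_e},\qquad
\widehat R_e=\frac{|Y_e-\widehat X_e|}{\widehat\sigma_e}.
$$

A set $D$ of suspected outliers is removed from the calibration set, leaving $K=\Omega'_{\rm cal}$.

The second stage uses the one-shot weights

$$
\widehat\omega_e=\frac{\widehat h_e}{\widehat h(K)+\max_{u\in M}\widehat h_u},\qquad e\in K.
$$

It outputs $\widehat C(e)=\widehat X_e\pm\widehat q\,\widehat\sigma_e$, where

$$
\widehat q=\inf\big\{x:\ \widehat\omega(\{e\in K:\widehat R_e\le x\})\ge1-\alpha\big\},\qquad \inf\varnothing=+\infty.
$$

## 3. Theoretical results

### 3.1. Weighted exchangeability

The following lemma identifies the law of the test entry within a pooled set.

**Lemma 1.** *Let $\rho>0$. Suppose the entries of a fixed set $U$ fall independently into $J$ or $M$, with odds $\rho p_e:(1-p_e)$. Given that $M\neq\varnothing$, let $t$ be uniform on $M$. Then, for every possible value $T$ of $J\cup\{t\}$,*

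$$
\mathbb P\{t=u\mid J\cup\{t\}=T\}=h_u/h(T),\qquad u\in T.
$$

We will apply it to the clean calibration entries alone. Define

$$
A=\{e\in K:\widehat R_e\ne R_e\},\qquad G=K\setminus A,\qquad B=K\cup\{t\}.
$$

Thus $A$ holds the undetected outliers and $G$ the clean retained entries.

### 3.2. Theoretical guarantee

Let $\omega_e=h_e/h(B)$ and $\omega'_e=\widehat h_e/\widehat h(B)$. Both restrict to probability vectors on $B$. The quantities in (1) are

$$
\Delta=\frac12\sum_{e\in B}|\omega_e-\omega'_e|,\qquad
\xi=\widehat\omega(A),\qquad
\omega_{\max}=\max_{e\in K\cup M}\omega_e.
$$

We measure the effect of one-shot weighting by

$$
\eta=\max_{e\in M\setminus\{t\}}\omega'_e.
$$

This is at most $\max_{e\in M}\widehat h_e/\widehat h(K)$, the ratio that Yuan et al. (2026, Assumption 3 and Remark 2) treat as negligible.

**Assumption 1** (Random contamination). *Given the training sample, the entries $e\notin\Omega_{\rm tr}$ fall independently into $M$, $G$, $A$ and $D$, with probabilities proportional to*

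$$
1-p_e,\qquad p_e(1-q)(1-\beta),\qquad p_e(1-q)\beta\theta_e,\qquad p_e(1-q)\beta(1-\theta_e).
$$

*Here $\beta\in[0,1)$ and $\theta_e\in[0,1]$ may depend on the training sample.*

**Assumption 2** (No ties). *Almost surely, the scores $R_e$, $e\in B$, are distinct.*

**Remark 1.** Assumption 1 says that a calibration entry is contaminated with probability $\beta$, and then escapes detection with probability $\theta_e$. The corrupted values are unrestricted. Removal of clean entries at a constant rate can be absorbed into $\beta$ and $\theta_e$.

In the proof of their Lemma 1, Yuan et al. (2026) take calibration entries to be contaminated and removed independently at a common rate. In our model, a common removal rate corresponds to constant $\theta_e$. They specify no law for the surviving outliers, so Remark 3 also covers the reading in which these lie in a fixed set. Assumption 2 is their assumption that ties have probability zero.

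**Theorem 1.** *Let $\widehat X$, $\widehat\sigma$ and $\widehat p$ be any estimates computed from the training sample. Under Assumption 1,*

$$
\mathbb E[\mathrm{AvgCov}]\ge1-\alpha-\mathbb E[\Delta]-\mathbb E[\xi]-\mathbb E[\eta\xi]. \tag{2}
$$

*If Assumption 2 also holds, then*

$$
\mathbb E[\mathrm{AvgCov}]\le1-\alpha+\mathbb E\big[\max\{2\omega_{\max},(1+\alpha)\eta\}\big]+\mathbb E[\Delta]+\mathbb E[\xi]. \tag{3}
$$

This is (1) with the neglected one-shot error written out. A short supplementary argument shows that, at a common removal rate, nothing needs to be neglected in the lower bound.

**Theorem 2.** *If Assumption 1 holds with $\theta_e\equiv\theta$, then*

$$
\mathbb E[\mathrm{AvgCov}]\ge1-\alpha-\mathbb E[\Delta]-\mathbb E[\xi].
$$

Since $\omega_{\max}$ is random, we read it in (1) as its mean, or as any deterministic upper bound.

**Corollary 1** (Theorem 1 of Yuan et al., 2026). *Under Assumptions 1 and 2, both inequalities in (1) hold up to a one-shot error of at most $2\mathbb E[\eta]$. In particular, if $\omega_{\max}$ and $\eta$ tend to zero in mean, the upper bound is $1-\alpha+o(1)+\mathbb E[\Delta]+\mathbb E[\xi]$. Moreover:*

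1. *The lower bound in (1) holds exactly if $\theta_e$ is constant.*
2. *The upper bound in (1) holds exactly if, almost surely, some $c>0$ satisfies $c\,h_e\le\widehat h_e\le\frac{2c}{1+\alpha}h_e$ for all $e$.*

The last condition gives $(1+\alpha)\eta\le2\omega_{\max}$, so part 2 follows from (3). Because $2/(1+\alpha)>1$, it holds once the relative error of $\widehat h$ is uniformly small.

**Corollary 2.** *Suppose that the weights $\omega'$ replace $\widehat\omega$ in the definitions of $\widehat q$ and $\xi$, so that each test entry has its own threshold. Under Assumptions 1 and 2, (1) holds exactly, with $\omega_{\max}$ in place of $2\omega_{\max}$. This applies to CP-RPCA itself when $\widehat p_e$ is constant, since the two weightings then agree.*

**Remark 2.** On $\{M=\varnothing\}$, the convention is $\mathrm{AvgCov}=1$. If the error terms are set to zero there, the lower bounds hold unconditionally and the upper bounds gain the term $\alpha\,\mathbb P\{M=\varnothing\}$. Some such term is necessary, as one sees by letting every $p_e$ tend to $1$.

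**Remark 3.** In place of Assumption 1, suppose that $S^*$ is fixed and arbitrary, and that calibration entries are removed independently with a common probability less than one. Then (2) and (3) hold with an additional error $\mathbb E[\omega'_t]$, the mean weight of the test entry. Example 2 shows that an additional error cannot be avoided.

## 4. Counterexamples

Throughout this section, $n=d_1d_2\to\infty$, $p_e\equiv p\in(0,1)$, $\widehat X=0$ and $\widehat\sigma\equiv1$. The values $|X_e|$ are distinct and nonzero. Rescaling $X$ changes nothing, so $\widehat X$ can be made arbitrarily accurate. By symmetry, $t$ is uniform over all $n$ entries. In the first two examples $\widehat p=p$, so $\Delta=0$ and one-shot weighting has no effect.

**Example 1** (Fixed support, perfect detection). Let $\alpha<\gamma<1$. Corrupt the $\lfloor\gamma n\rfloor$ entries with the largest $|X_e|$, and trim exactly the corrupted calibration entries. Then $\xi=0$. With probability tending to one, $|K|\ge1/\alpha$. In that case $\widehat q$ is the score of a clean entry, and no corrupted location is covered. The coverage is therefore at most $1-\gamma+o(1)$, and the lower bound in (1) fails by a constant. The same happens if these entries are clean and are trimmed by mistake.

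**Example 2** (Fixed support, no trimming). Let $\alpha=1/2$ and let $3$ divide $n$. Set $Y_e=0$ on the set $\Omega^*$ of the $n/3$ entries with the largest $|X_e|$, and $Y_e=X_e$ elsewhere. Write $b=|B|$ and $a=|B\cap\Omega^*|$. Given $B$, the entry $t$ is uniform on $B$, so $\mathbb E[\xi\mid B]=a(b-1)/b^2$. Also $\mathbb E[a\mid b]=b/3$.

Outside an event of exponentially small probability, $b\ge2$ and $a\le b/2$. The choices of $t$ that are missed are then the $a$ corrupted entries and the $\lfloor b/2\rfloor$ largest clean ones. Hence, for some $c>0$,

$$
\mathbb P\{X_t\notin\widehat C(t)\}-\alpha-\mathbb E[\xi]
=\mathbb E\left[\frac{\frac13-\frac12\mathbf 1\{b\text{ odd}\}}{b}\right]+O(e^{-cn})
=\frac{1+o(1)}{12\,np(1-q)}.
$$

The last step uses that $b-1$ is $\mathrm{Binomial}(n,p(1-q))$, up to the exponentially small effect of conditioning on $M\neq\varnothing$. The lower bound in (1) thus fails for large $n$.

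**Example 3** (One badly estimated weight). Suppose there is no corruption or trimming, and $p<\alpha/2$. Let $\widehat h_e=1$, except that $\widehat h_{e_0}=n/(1-\alpha)$ at one entry. If $e_0$ is missing, then $\widehat q=+\infty$, so the coverage is at least $1-p$. On the other hand, $\Delta=0$ unless $e_0\in B$, which gives $\mathbb E[\Delta]\le p+1/n$. The right side of (1) is at most $1-\alpha+p+o(1)$, which is eventually below $1-p$. Thus $\eta$ cannot be deleted from (3) when $\widehat p$ is arbitrary.

## 5. Discussions

Once the undetected outliers are held fixed, their weight $\omega'(A)$ no longer depends on which clean entry is the test point, and their values play no role. This is why the two error terms can be handled in a single inequality.

The argument requires clean entries to be retained at a common rate. It does not cover detectors that discard clean entries because their residuals are large, or detectors that couple decisions across entries. The original proof does not cover them either. We have also not considered the full conformal variant of CP-RPCA.

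## Appendix A. Proofs

### A.1. Proof of Lemma 1

Up to a normalizing constant, the probability that $J=T\setminus\{u\}$ and $t=u$ is

$$
\frac{\rho^{|T|-1}}{|U|-|T|+1}\Big(\prod_{e\in T}p_e\Big)\Big(\prod_{e\in U\setminus T}(1-p_e)\Big)\cdot\frac{1-p_u}{p_u}.
$$

Only the last factor depends on $u\in T$, and it equals $h_u$. ∎

### A.2. Proof of Theorem 1

For $u\in B$, put $g_u=(\eta-\omega'_u)_+$. The denominator of the one-shot weights is

$$
\widehat h(B)\big(1-\omega'_t+\max\{\eta,\omega'_t\}\big)=\widehat h(B)(1+g_t).
$$

Hence $\widehat\omega_e=\omega'_e/(1+g_t)$, and the definition of $\widehat q$ gives

$$
X_t\in\widehat C(t)\iff\omega'(\{e\in K:\widehat R_e<R_t\})<(1-\alpha)(1+g_t). \tag{4}
$$

Let $F(u)=\omega'(\{e\in B\setminus A:R_e<R_u\})$. Whatever the corrupted values are, the weight in (4) lies between $F(t)$ and $F(t)+\omega'(A)$. Therefore a miss implies $t\in L(A)$, and coverage implies $t\in V(A)$, where

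$$
\begin{aligned}
L(A)&=\{u\in B\setminus A:\ F(u)+\omega'(A)\ge(1-\alpha)(1+g_u)\},\\
V(A)&=\{u\in B\setminus A:\ F(u)<(1-\alpha)(1+g_u)\}.
\end{aligned}
$$

The definitions of $F$, $L$ and $V$ make sense for any subset $A$ of $B$. We need one deterministic fact about them.

**Lemma 2.** *For every $A\subseteq B$,*

$$
\omega(L(A)\cup A)\le\alpha+\omega'(A)+\Delta.
$$

*If the scores $R_e$, $e\in B$, are distinct, then also*

$$
\omega(V(A)\cup A)\le1-\alpha+\max\{\omega_{\max},\eta\}+\omega'(A)+\Delta.
$$

**Proof of Theorem 1.** Condition on the training sample, $A$ and $D$. By Assumption 1, Lemma 1 applies with $J=G$ and $\rho=(1-q)(1-\beta)$.

Condition further on $B$, and call all this information $\mathcal F$. It determines $M\setminus\{t\}$, which is the complement of $\Omega_{\rm tr}\cup D\cup B$. It therefore determines $\omega$, $\omega'$, $\Delta$, $\eta$, $\omega_{\max}$, $L(A)$ and $V(A)$.

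Let $S$ be $L(A)$ or $V(A)$. By Lemma 1, $\pi=\mathbb P\{t\in S\mid\mathcal F\}$ equals $\omega(S)/(1-\omega(A))$. Thus

$$
\pi=\omega(S)+\pi\,\omega(A)\le\omega(S\cup A).
$$

Since $\omega'(A)=(1+g_t)\xi\le\xi+\eta\xi$, Lemma 2 gives, almost surely,

$$
\begin{aligned}
\mathbb P\{X_t\notin\widehat C(t)\mid\mathcal F\}&\le\alpha+\Delta+\xi+\eta\xi,\\
\mathbb P\{X_t\in\widehat C(t)\mid\mathcal F\}&\le1-\alpha+\Delta+\xi+\eta\xi+\max\{\omega_{\max},\eta\}.
\end{aligned}
$$

In the second line we may replace $\eta\xi$ by $\alpha\eta$, because the resulting bound exceeds $1$ when $\xi>\alpha$. Finally,

$$
\alpha\eta+\max\{\omega_{\max},\eta\}\le\max\{2\omega_{\max},(1+\alpha)\eta\}.
$$

Taking expectations proves (2) and (3). ∎

**Proof of Lemma 2.** As $\Delta$ is the total variation distance between $\omega$ and $\omega'$,

$$
\omega(S)\le\omega'(S)+\Delta\qquad\text{for all }S\subseteq B. \tag{5}
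$$

Write $L=L(A)$ and $V=V(A)$. If either set is empty, its bound follows from (5) with $S=A$.

Let $u$ have the smallest score in $L$. The sets $L$, $A$ and $\{e\in B\setminus A:R_e<R_u\}$ are disjoint, so

$$
\omega'(L)\le1-F(u)-\omega'(A)\le1-(1-\alpha)(1+g_u)\le\alpha. \tag{6}
$$

Applying (5) to $L\cup A$ proves the first bound.

Let $v$ have the largest score in $V$. As there are no ties,

$$
\omega'(V\setminus\{v\})\le F(v)<1-\alpha+g_v.
$$

If $g_v=0$, apply (5) to $(V\setminus\{v\})\cup A$ and add $\omega_v\le\omega_{\max}$. If $g_v>0$, then $g_v+\omega'_v=\eta$, so $\omega'(V)\le1-\alpha+\eta$, and we apply (5) to $V\cup A$. ∎

### A.3. Proof of Theorem 2

Condition throughout on the training sample, $D$ and $B$, but not on $A$. Lemma 1 with $J=K$ and $\rho=(1-q)(1-\beta+\beta\theta)$ shows that $t$ has law $\omega$ on $B$. Given $t$, the set $A$ contains each entry of $B\setminus\{t\}$ independently with probability $\epsilon=\beta\theta/(1-\beta+\beta\theta)$. Hence

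$$
\mathbb E[\xi\mid t]=\epsilon\,\frac{1-\omega'_t}{1-\omega'_t+\max\{\eta,\omega'_t\}},
$$

which is nonincreasing in $\omega'_t$. Fix $s\in B$ with the largest $\omega'_s$. Then $g_u\ge g_s$ for all $u\in B$, and

$$
\mathbb E[\xi]\ge\xi_0:=\epsilon(1-\omega'_s)/(1+g_s).
$$

It suffices to bound the probability of a miss by $\alpha+\xi_0+\Delta$. We may assume $\alpha+\xi_0\le1$. We may also assume $(1-\alpha)(1+g_s)\le1$, since otherwise (4) rules out a miss.

Let $\widetilde A$ be the image of $A$ under the transposition of $s$ and $t$. Whatever $t$ is, $\widetilde A$ is a subset of $B\setminus\{s\}$ containing each entry independently with probability $\epsilon$. So $\widetilde A$ is independent of $t$, and $\mathbb E[\omega'(\widetilde A)]=(1+g_s)\xi_0$.

Either $t\in\widetilde A$ or $\widetilde A=A$, so a miss implies $t\in L(\widetilde A)\cup\widetilde A$. By independence, (5), and (6) with $g_u\ge g_s$,

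$$
\begin{aligned}
\mathbb P\{X_t\notin\widehat C(t)\}
&\le\mathbb E\big[\omega(L(\widetilde A)\cup\widetilde A)\big]\\
&\le\Delta+1-(1+g_s)(1-\alpha-\xi_0)\\
&\le\Delta+\alpha+\xi_0.
\end{aligned}
$$

Averaging over the conditioning completes the proof. ∎

### A.4. Proofs of Corollary 2 and Remark 3

In Corollary 2, (4) holds with $g_t=0$, and $\xi=\omega'(A)$. Section A.2 therefore applies with $\eta$ replaced by $0$. Its two conditional bounds give the claim.

For Remark 3, condition on the training sample, $D$ and $B$. By Lemma 1 with $J=K$, the entry $t$ has law $\omega$ on $B$. Since $Y$ is fixed, the conditioning determines $A^+=\{e\in B:\widehat R_e\ne R_e\}$. Either $t\in A^+$ or $A^+=A$. The conditional probabilities of a miss and of coverage are thus at most $\omega(L(A^+)\cup A^+)$ and $\omega(V(A^+)\cup A^+)$, respectively. Apply Lemma 2, use $\omega'(A^+)\le\omega'(A)+\omega'_t$, and finish as in Section A.2. ∎
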